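# LEARNING FROM PROJECTION NOISE: THE INFINITE-WIDTH LIMIT OF RANDOM LOW-RANK GRADIENT PROJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random low-rank gradient projection is usually justified as an unbiased approximation of full-rank training. At width $n$ and rank $r$, this justification needs $T\gg n/r$ steps. We show that in the opposite regime projection yields a different learning algorithm. For fully connected networks of any depth and row-wise optimizers with fresh Gaussian projections, including FLAME and projected Adam, we derive the exact infinite-width limit at every fixed rank. Hidden activations do not move, yet the tangent kernel learns, because projection noise stores the second moment of past updates in the weights. For projected gradient descent over growing horizons, the limit is a closed differential equation. Under the maximal update parametrization, the network fits its data in $o(n/r)$ steps with frozen activations, and the limit is unchanged if every layer but the first *ascends* the loss. Finally, compression can improve sample complexity polynomially. On two regression tasks in dimension $d$, rank-one projection succeeds with $O(d)$ and $O(d\log d)$ samples. The same wide network trained without compression needs $\Omega(d^2)$, as does kernel regression with any fixed kernel.

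## 1 INTRODUCTION

Optimizer states and stored activations account for much of the memory used to train large models. Low-rank gradient projection reduces this cost by replacing a gradient $G\in\mathbb R^{m\times n}$ with $G\Omega$, where $\Omega$ has $r\ll n$ columns, and mapping the resulting update back with $\Omega^\top$ (Zhao et al., 2024; Hao et al., 2024). FLAME (Anonymous, 2027) draws a new Gaussian $\Omega$ at every step, which also lets it store only projected activations.

The FLAME paper asks why so crude an approximation works. Its experiments often favor random projection over SVD projection, and sometimes over full-rank Adam. Its explanation is that the update points the right way in expectation. However, the error of one projected gradient is about $\sqrt{n/r}$ times larger than the gradient, and the resulting convergence bound scales as $\sqrt{n/(rT)}$. That bound is uninformative as the width grows, and it does not identify the function that is learned.

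We start from another observation in that paper: with the gradients held fixed, the optimizer's second moment survives a change of subspace, while its first moment does not. We prove that a similar separation occurs in the *weights*, along the true training trajectory. The forward pass sees the past updates to first order. The backward pass sees only their accumulated second moment, which acts as a label-dependent preconditioner for all lower layers.

We make three contributions.

1. We derive the infinite-width limit of randomly projected training (Theorems 2 and 3). It has frozen activations and an evolving kernel, so it differs from both classical limits.
2. We show that projection with $rT\ll n$ does not preserve maximal-update feature learning (Corollary 4 and Proposition 5).
3. We prove that the new limit can need polynomially fewer samples than uncompressed training. This holds at rank one, with a single constant learning rate (Theorem 6).

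## 2 Related Work

**Low-Rank Gradient Projection.** GaLore (Zhao et al., 2024) selects subspaces by SVD. Flora (Hao et al., 2024), GoLore (He et al., 2025), CompAct (Shamshoum et al., 2025) and FLAME use random subspaces. Convergence analyses of these methods treat projection noise as an error to be bounded. Wei et al. (2026) show that compressing the input of a linear layer leaves the other layers' gradients unchanged within a step. Our results describe how the compression reaches those layers at later steps. Kernel analyses of LoRA (Malladi et al., 2023) and of zeroth-order methods (Li et al., 2026) show that a random projection approximately preserves the *current* tangent kernel. They do not determine how the noise changes that kernel.

**Wide Networks.** The classical limits are the neural tangent kernel (NTK) limit (Jacot et al., 2018) and the maximal update parametrization, or $\mu$P (Yang & Hu, 2021; Bordelon & Pehlevan, 2022). For SGD, Yang & Hu prove that a stable nontrivial scaling either moves its features or follows a fixed kernel. Projected training falls outside this dichotomy.

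The closest mechanism we know is that of Littwin et al. (2021), where a finite bottleneck makes the kernel of a wide network evolve. Each projection step can be viewed as adding a new bottleneck of width $r$. Hayou et al. (2024) study width scaling for LoRA. With its kernel held fixed, our recursion for gradient descent becomes the doubly stochastic method of Dai et al. (2014). Our proof uses Gaussian conditioning, as in Bayati & Montanari (2011).

**Learning beyond Kernels.** It is classical that thresholding can beat every linear estimator (Donoho & Johnstone, 1994), and that deep linear networks learn strong modes first (Saxe et al., 2014). Label noise can drive a finite model out of the kernel regime (Li et al., 2022). Radhakrishnan et al. (2024) learn kernels from gradient outer products by design. To our knowledge, neither the limit below nor a sample-complexity gain from oblivious gradient projection has been published.

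## 3 Analysis of Random Projection in Wide Networks

### 3.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\circ$ for the entrywise product.

**Network.** The network has $L\ge1$ hidden layers of width $n$, inputs in $\mathbb R^d$, and $k$ outputs. Fix $M$ pairs $(x_i,o_i)$, each an input and an output coordinate. The list may contain test points. With $A^0=[x_1,\dots,x_M]$,
$$H^l=X^lA^{l-1}\ \ (l\le L+1),\qquad A^l=n^{-1/2}\phi(H^l)\ \ (l\le L),\qquad f_i=\gamma H^{L+1}_{o_i,i}.$$
The weight $X^l$ has $m_l$ rows, where $m_l=n$ for $l\le L$ and $m_{L+1}=k$. Its initial entries are independent $\mathcal N(0,1)$. The choice $\gamma=1$ is the NTK parametrization, and $\gamma=n^{-1/2}$ is $\mu$P. Activations have norm of order one. The quantities $L,d,k,M$ stay fixed as $n\to\infty$.

**Kernels.** Put $K^0=(A^0)^\top A^0$. For $h\sim\mathcal N(0,K^{l-1})$, put
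$$K^l=\mathbb E\,\phi(h)\phi(h)^\top,\qquad J^l=\mathbb E\,\phi'(h)\phi'(h)^\top .$$
Let $\hat P^l$ be the Gram matrix of the backward signals $\gamma^{-1}\partial f_i/\partial H^l_{\cdot i}$. The tangent kernel is $\gamma^2\sum_l\big((A^{l-1})^\top A^{l-1}\big)\circ\hat P^l$. The top Gram matrix is the constant $P^{L+1}=(\mathbf 1\{o_i=o_j\})_{ij}$.

**Row-wise optimizers.** At step $t$ the loss is $\ell_t(f)$. Write $\chi_t=\nabla\ell_t(f_t)$, let $G_t^l$ be the gradient in $X^l$, and set $U_t^l=G_t^l\Omega_t^l$. We study
$$X^l_{t+1}=X^l_t-\frac{\alpha}{\sqrt{m_l}}\,\psi_t\big(\sqrt{m_l}\,U^l_0,\dots,\sqrt{m_l}\,U^l_t\big)(\Omega^l_t)^\top, \tag{1}$$
where $\psi_t:\mathbb R^{r(t+1)}\to\mathbb R^r$ acts on each row.

*Projected gradient descent* is $\psi_t=u_t$. FLAME is $\psi_0=0$ and $\psi_t=u_t/\sqrt{\hat v_{t-1}+\epsilon}$, where $\hat v$ is the bias-corrected moving average of $u^2$. Projected Adam, with both moments carried between subspaces, is also included. For the conventionally scaled hidden weights $X^l/\sqrt n$, equation (1) runs these methods with learning rate $\alpha/n$, the usual width scaling of Adam.

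**Assumption 1** *(i) The $\Omega^l_t$ are drawn independently, with i.i.d. $\mathcal N(0,1/r)$ entries. (ii) $\phi'$ is bounded and Lipschitz. (iii) The maps $\nabla\ell_t$ are uniformly Lipschitz and uniformly bounded at $0$. (iv) Each $\psi_t$ is continuous and grows at most linearly.*

### 3.2 What Do the Weights Remember?

One step changes $X^l/\sqrt n$ by $-\alpha n^{-1/2}D\Omega^\top$, where $\|D\|=O(1)$. Applied to an activation, this change has size $O(n^{-1/2})$, because $\Omega$ is independent of the activation. Its transpose, applied to a backward signal $\delta$, has size about $\alpha\|D^\top\delta\|/\sqrt r$, because $\Omega^\top\Omega\approx(n/r)I$. The second effect does not vanish with width. Projections from different steps are nearly orthogonal, so these effects add in squares.

We now define the limit. Draw independently $f_0\sim\mathcal N(0,K^L\circ P^{L+1})$ and matrices $Z^l_t\in\mathbb R^{M\times r}$ with i.i.d. $\mathcal N(0,K^{l-1}/r)$ columns.

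A *typical neuron* of layer $l\le L$ carries the signal $\delta_t=\phi'(h)\circ b_t\in\mathbb R^M$. Here $h\sim\mathcal N(0,K^{l-1})$, and $b$ is an independent centered Gaussian process with $\mathbb E\,b_sb_t^\top=Q^l_{\min(s,t)}$. In layer $L+1$ it carries $\delta_t=\sqrt k\,(\mathbf 1\{o_i=o\})_i$, with $o$ uniform. Its projected gradient is $u_t=(Z_t^l)^\top\mathrm{diag}(\chi_t)\delta_t$. With $\mathbb E_l$ averaging over this neuron only,
$$\begin{aligned}
Q^{l-1}_t&=P^l_t+\frac{\alpha^2}{r}\sum_{s<t}(C^l_s)^\top C^l_s,&\qquad P^{l-1}_t&=J^{l-1}\circ Q^{l-1}_t\quad(2\le l\le L+1),\\
C^l_t&=\mathbb E_l\big[\psi_t(u_0,\dots,u_t)\,\delta_t^\top\big],& f_{t+1}&=f_t-\alpha\sum_{l=1}^{L+1}\mathrm{diag}(Z^l_tC^l_t).
\end{aligned}\tag{2}$$
At time $t$ one computes $Q_t$ from the top layer down, then $C_t$, then $f_{t+1}$. By the Schur product theorem, $Q_t^l$ is nondecreasing in the semidefinite order, so the process $b$ exists. All proofs are given in Appendix A.

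**Theorem 2** *Under Assumption 1, let $\gamma=1$ and fix $\alpha,r,T$. As $n\to\infty$:*

*(a) **Activations are frozen:** $\max_{t\le T}\|A^l_t-A^l_0\|=O_P(n^{-1/2})$ for every $l\le L$.*

*(b) **The kernel learns:** $(f_t,\hat P^l_t)_{t\le T,\,l}$ converges in law to the solution $(f_t,P^l_t)_{t\le T,\,l}$ of (2).*

*The limit is the same if the layers $l\ge2$ use uniformly random orthogonal frames scaled by $\sqrt{n/r}$.*

For projected gradient descent, $C_t^l=(Z_t^l)^\top\mathrm{diag}(\chi_t)P_t^l$. One step therefore changes the tangent kernel by a label-dependent amount of order $\alpha^2/r$, however wide the network is.

Anonymous (2027, Appendix A.1) conjecture that the fluctuating singular values of Gaussian projections give them an advantage over orthogonal ones. In our setting that difference vanishes with width. The noise that the two constructions share does not vanish, and Section 4 shows that it can help.

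### 3.3 Does the Noise Average Out over Many Steps?

Consider projected gradient descent on $\ell(f)=\frac12\sum_{i\in\mathrm{train}}(f_i-y_i)^2$. Let $\alpha>0$, $r$ and $\gamma\in[n^{-1/2},1]$ depend on $n$. The outcome is governed by $\theta_n=\alpha/r$. For $2\le l\le L+1$, define the accumulated second moments by
$$\dot S^l=P^l\,\mathrm{diag}(\chi)\,K^{l-1}\,\mathrm{diag}(\chi)\,P^l,\qquad S^l(0)=0,\qquad\chi=\nabla\ell(f). \tag{3}$$

**Regime A:** $\theta_n\to\theta<\infty$ and $\gamma\sqrt n\to\infty$. Put $\eta=\alpha\gamma^2$ and
$$\dot f=-\sum_{l=1}^{L+1}(K^{l-1}\circ P^l)\chi,\qquad P^{l-1}=J^{l-1}\circ(P^l+\theta S^l). \tag{4}$$

**Regime B:** $\theta_n\to\infty$. Put $\eta=\alpha\gamma^2\theta_n^{1-2^{-L}}$ and
$$\dot f=-(K^0\circ P^1)\chi,\qquad P^{l-1}=J^{l-1}\circ S^l. \tag{5}$$

**Theorem 3** *Under Assumption 1, in either regime, suppose $\eta\to0$ and $1/\eta$ is at most polynomial in $n$. The differential equation has a unique global solution $f(\tau)$ starting from the network's initial output. For every fixed $\tau_*$,*
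$$\max_{t\le\tau_*/\eta}\Big(\|f_t-f(\eta t)\|+\sum_{l\le L}\|A^l_t-A^l_0\|\Big)\to0\quad\text{in probability}.$$
*In Regime B the same limit holds if the sign of the update is reversed in any of the layers $l\ge2$.*

At $\theta=0$, equation (4) is the NTK flow. For $\theta>0$ the noise does not average out. The kernel in (4) only increases, so the loss decays at least as fast as $e^{-2\lambda\tau}$, where $\lambda$ is the least eigenvalue of the initial training kernel. No factor $n/r$ appears. In Regime B, the upper layers contribute only through their noise.

### 3.4 Is Feature Learning Preserved?

Regime B includes $\mu$P, the scaling designed to make every layer move.

**Corollary 4** *Let $\gamma=n^{-1/2}$ and $1\ll T_n\ll n/r$. Run projected gradient descent with $\alpha=r\,(n/(rT_n))^{2^L/(2^{L+1}-1)}$. Then (5) is the limit, with $\eta=1/T_n$ and $f(0)=0$, and*
$$\max_{t\le\tau_*T_n}\|A^l_t-A^l_0\|=O_P\Big((rT_n/n)^{1/(2^{L+2}-2)}\Big).$$
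*Suppose also that $k=1$, all training labels are nonzero, and $K^0\circ J^1,K^1,\dots,K^L$ are positive definite on the training set. Then the limiting loss tends to zero exponentially in $\tau_*$.*

The network thus fits its data on any such time scale without changing its features. The threshold $rT\asymp n$ also appears for arbitrary architectures and optimizers.

**Proposition 5** *Let $X_{t+1}=X_t-D_t\Omega_t^\top\in\mathbb R^{m\times n}$, with arbitrary $D_t$ and projections as in Assumption 1. Let $a_t$ be a unit vector determined before $\Omega_t$ is drawn. If $rT\le n/4$, then with probability at least $1-p-2e^{-n/32}$,*
$$\Big\|\sum_{t<T}(X_{t+1}-X_t)a_t\Big\|\le4\sqrt{\frac{rT}{pn}}\;\|X_T-X_0\|_2 .$$

The left side is the total effect of a layer's updates on its current inputs. In $\mu$P this effect is of the same order as the spectral norm of the weight change (Yang et al., 2023). No learning rate or optimizer state can achieve this with fresh projections when $rT=o(n)$.

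## 4 Learning from Projection Noise

Frozen activations do not make the network a kernel method. Equation (3) is quadratic in $P^l$, so each layer squares the contrast between strong and weak directions that it receives from above. We turn this into a statistical guarantee on two tasks, each with $N=qd$ samples.

**Rank-one regression.** Take $\phi(h)=h$ and $k=d$. Each input $x=\sqrt d\,e_j$ is observed $q$ times, with response $uv^\top x+\mathcal N(0,I_d)$ for unknown unit vectors $u,v$. On the list of all pairs $(e_j,o)$, the target is $f^\star=uv^\top$. The rescaled average responses are $y=f^\star+N^{-1/2}\xi$.

**Sparse regression.** Take $k=1$ and an even $\phi$ with mean $0$ and variance $1$ under $\mathcal N(0,1)$, such as a standardized cosine. Each input $e_j$ is observed $q$ times, with response $f_j^\star+\mathcal N(0,1)$, where $f^\star$ is an unknown signed basis vector. The average responses are $y=f^\star+q^{-1/2}\xi$.

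In both tasks $\xi$ is standard Gaussian and $\|f^\star\|=1$. We train on $\frac12\|f-y\|^2$, which is the empirical square loss up to a scale and an additive constant.

**Theorem 6** *Let $d\ge2$, $\zeta\in(0,\frac12]$ and $r\ge1$, and let $c$ denote an absolute constant.*

*(a) **With projection.** For rank-one regression assume $L\ge1$ and*
$$N\ge36\,\zeta^{-4}d^{\,1+1/(2^{L+1}-1)}.$$
*For sparse regression assume $L\ge2$ and*
$$2^{14}\zeta^{-4}d^{\,1+1/(2^L-1)}\log d\le N\le d^2 .$$
*There are $\gamma,\alpha,T$, independent of the width, the target and the data, such that for all large $n$, projected gradient descent satisfies $\|f_T-f^\star\|\le4\zeta$ with probability at least $1-c/d$. The same holds for FLAME with suitable $\gamma,\alpha,\epsilon,T$.*

*(b) **Without projection.** In either task, every estimator that is affine in the responses has mean squared error at least $d^2/(d^2+N)$ for a uniformly random target. For all width-independent $\gamma,\alpha,T$, uncompressed gradient descent converges in law to such an estimator as $n\to\infty$. If $N<d^2$, the error of this limit exceeds $1/4$ with probability at least $1-c/d$.*

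**Advantages.** One hidden layer already lowers the cost of rank-one regression from $d^2$ to $d^{4/3}$ samples. At depth $L=\lceil\log_2\log_2d\rceil+1$ and fixed accuracy, the cost is $O(d)$. This order is optimal, since estimating $u$ alone requires it. For sparse regression, $O(\log d)$ observations per input replace $\Omega(d)$. All of this holds at $r=1$, with projections chosen independently of the data.

**Scope.** The limit theorems concern smooth fully connected networks in which every layer, including the output layer, receives a new projection at each step. Width tends to infinity with the data fixed, and we do not bound the width needed in Theorem 6. Adaptive optimizers are treated at fixed horizons, and the FLAME statement in Theorem 6 uses a large $\epsilon$. Part (b) does not apply to uncompressed $\mu$P, whose hyperparameters depend on the width. We report no experiments.

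## 5 Conclusion

In wide networks, the expected update does not describe random gradient projection. The noise accumulates in the weights as a second moment and reshapes the backward pass. The resulting dynamics are explicit, converge without a factor $n/r$, and replace maximal-update feature learning when $rT\ll n$. They can also generalize from polynomially fewer samples than the uncompressed method that projection was meant to approximate.

## A PROOFS

We use the following bound (Vershynin, 2012, Corollary 5.35). For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+z$ of $\sqrt a$ with probability at least $1-2e^{-z^2/2}$. The law of large numbers, applied layer by layer, gives $(A_0^l)^\top A_0^l\to K^l$ and $n^{-1}\phi'(H_0^l)^\top\phi'(H_0^l)\to J^l$ in probability.

### A.1 A General Comparison

Theorems 2 and 3 follow from one comparison between the network and a finite-dimensional recursion.

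#### A.1.1 Definitions

To allow large backward signals, choose gains $g_l\ge1$ for $2\le l\le L+1$, and put $\gamma_l=\gamma\prod_{j>l}g_j$. Let column $i$ of $\Delta^l$ be $\gamma_l^{-1}\partial f_i/\partial H^l_{\cdot i}$. Then
$$\Delta^{L+1}=[e_{o_1},\dots,e_{o_M}],\qquad\Delta^{l-1}=\phi'(H^{l-1})\circ\frac{(X^l)^\top\Delta^l}{g_l\sqrt n}. \tag{6}$$
In this subsection $U$ denotes the projected gradient divided by $\gamma_l$. For real step sizes $\lambda_l$, the update is
$$U^l_t=\Delta^l_t\,\mathrm{diag}(\chi_t)(A_t^{l-1})^\top\Omega^l_t,\qquad D^l_t=m_l^{-1/2}\psi_t\big((\sqrt{m_l}\,U^l_s)_{s\le t}\big),\qquad X^l_{t+1}=X^l_t-\lambda_lD^l_t(\Omega_t^l)^\top .$$
Put $\eta_l=\lambda_l\gamma_l$ and, for $l\ge2$, $\kappa_l=\lambda_l^2/(g_l^2r)$. Assume that $T$ is at most polynomial in $n$ and that
$$T|\eta_l|=O(1),\qquad T\kappa_l=O(1),\qquad\rho:=\frac{T\max_l|\eta_l|}{\gamma_L\sqrt n}\to0. \tag{7}$$

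We treat two cases. In the *fixed case*, $T,r,\gamma,\lambda_l,\psi_t$ do not depend on $n$, and $g_l=1$. In the *linear case*, $\psi_t=u_t$ and all other parameters may depend on $n$.

The *reference recursion* is (2), driven by $\bar f_0=f_0$ and $Z_t^l=(A_0^{l-1})^\top\Omega_t^l$, with the coefficients changed to
$$Q_t^{l-1}=g_l^{-2}P_t^l+\kappa_l\sum_{s<t}(C_s^l)^\top C_s^l,\qquad\bar f_{t+1}=\bar f_t-\sum_l\eta_l\,\mathrm{diag}(Z_t^lC_t^l), \tag{8}$$
and with $\bar\chi_t=\nabla\ell_t(\bar f_t)$ in place of $\chi_t$.

**Proposition 7** *In either case, suppose $\max_{t\le T}(\|\bar f_t\|+\sum_l\|Q_t^l\|)=O_P(1)$. Then, uniformly in $t\le T$,*
$$f_t-\bar f_t=o_P(1),\qquad(\Delta_t^l)^\top\Delta_t^l-P_t^l=o_P(1),\qquad\|A_t^l-A_0^l\|=O_P(\rho).$$

**Resampling.** Let $\mathcal G$ be generated by all $H_0^l$ and $Z_t^l$. The reference recursion is $\mathcal G$-measurable. For $l\ge2$, let $\Pi^l$ project onto the column space of $A_0^{l-1}$. Using independent copies $X'^l,\Omega_t'^l$, define
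$$\tilde X^l=X_0^l(I-\Pi^l)+X'^l\Pi^l,\qquad\tilde\Omega_t^l=(I-\Pi^l)\Omega_t^l+\Pi^l\Omega_t'^l .$$
The variables generating $\mathcal G$ depend on $X_0^l$ and $\Omega_t^l$ only through $X_0^l\Pi^l$ and $\Pi^l\Omega_t^l$. Conditioning layer by layer therefore shows that, given $\mathcal G$, the matrices with tildes are independent and have their original Gaussian laws.

Define reference signals by $\bar\Delta_t^{L+1}=\Delta^{L+1}$ and
$$\bar B_t^{l-1}=\frac{(\tilde X^l)^\top\bar\Delta_t^l-\lambda_l\sum_{s<t}\tilde\Omega_s^lC_s^l}{g_l\sqrt n},\qquad\bar\Delta_t^{l-1}=\phi'(H_0^{l-1})\circ\bar B_t^{l-1}. \tag{9}$$
Put $\bar U_t^l=\bar\Delta_t^l\,\mathrm{diag}(\bar\chi_t)Z_t^l$, and obtain $\bar D$ from $\bar U$ as $D$ is obtained from $U$. Finally, with $0/0=0$, let
$$w_t=1+\sum_l\|Z_t^l\|+\sum_{l\ge2}\Big(\|\Omega_t^l-\tilde\Omega_t^l\|+\frac{\|(A_t^{l-1}-A_0^{l-1})^\top\Omega_t^l\|}{\|A_t^{l-1}-A_0^{l-1}\|}\Big).$$
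Each $\Pi^l$ has rank at most $M$, and $\Omega_t^l$ is independent of $(A_0,A_t)$. Hence $\mathbb Ew_t^2=O(1)$ uniformly in $t$ and $r$, and $T^{-1}\sum_{t<T}w_t^2=O_P(1)$.

We work on an event of probability arbitrarily close to one on which all $O_P(1)$ quantities are bounded. Below, the constants $c$ and the terms $o(1)$ are uniform in the time indices.

#### A.1.2 Supporting Lemmas

**Lemma 8 (Reference signals)** *Outside a further event of vanishing probability, for all $s\le t\le T$ and all layers for which the terms are defined:*

*(a) $(\bar\Delta_s^l)^\top\bar\Delta_t^l=P_s^l+o(1)$, and $\sum_{a,i}(\bar B_t^l)_{ai}^4\le c/n$.*

*(b) $n^{-1/2}\|(X_0^l-\tilde X^l)^\top\bar\Delta_t^l\|=o(1)$.*

*(c) For $s<T$, $\|\bar D_s^l\|+\|C_s^l\|\le cw_s$ and $\|(\bar D_s^l)^\top\bar\Delta_t^l-C_s^l\|\le o(1)\,w_s$.*

*Proof.* (a) We use downward induction. The Gram identity is exact for $l=L+1$. For $l\le L$, condition on $\mathcal G$ and on the matrices with tildes in all layers other than $l+1$. By (9), the rows of $(\sqrt n\,\bar B_t^l)_{t\le T}$ are i.i.d. centered Gaussian processes. Their covariance at times $s\le t$ is
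$$g_{l+1}^{-2}(\bar\Delta_s^{l+1})^\top\bar\Delta_t^{l+1}+\kappa_{l+1}\sum_{j<s}(C_j^{l+1})^\top C_j^{l+1}=Q_s^l+o(1). \tag{10}$$
Each entry of $(\bar\Delta_s^l)^\top\bar\Delta_t^l$ is thus an average of $n$ independent variables with bounded subexponential norms. The conditional mean of this matrix is $J^l\circ Q_s^l+o(1)$. Bernstein's inequality and a union bound over polynomially many pairs $(s,t)$ prove the first claim. Gaussian concentration for the $\ell_4$ norm proves the second.

(b) The matrix $Y=X_0^l-\tilde X^l=X_0^l\Pi^l-\tilde X^l\Pi^l$ satisfies $\mathbb E\|Y\|^2\le2m_lM$. This settles $l=L+1$. For $l\le L$, $Y$ is fixed under the conditioning in (a). Then $Y^\top\bar\Delta_t^l$ is centered Gaussian, with expected squared norm at most $c\|Y\|^2/n\le c$. Its maximum norm over $t$ is $O(\sqrt{\log n})$ with high probability.

(c) In the linear case, $\bar D_s^l=\bar U_s^l$ and $C_s^l=(Z_s^l)^\top\mathrm{diag}(\bar\chi_s)P_s^l$, so (a) suffices.

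In the fixed case, the first bound follows from linear growth, and the second is exact for $l=L+1$. For $l\le L$, write the Gaussian rows in (a) as $\Sigma^{1/2}\xi_a$, where $\Sigma$ is their joint covariance and the $\xi_a$ are standard Gaussian vectors independent of the conditioning. Let $h_a$ be row $a$ of $H_0^l$. The empirical law of $(h_a,\xi_a)$ converges in probability to $\mathcal N(0,K^{l-1})\otimes\mathcal N(0,I)$ in quadratic Wasserstein distance.

The matrix $(\bar D_s^l)^\top\bar\Delta_t^l$ is the empirical mean of a continuous function of $(h_a,\xi_a)$ and the parameters $(\Sigma,Z,\bar\chi)$. On compact parameter sets this function is bounded by $c(1+\|\xi_a\|^2)$, so the means converge uniformly on such sets. By (10), the matrix equals $\mathbb E_l[\psi_s(u_0,\dots,u_s)\delta_t^\top]+o(1)$. The increment $b_t-b_s$ is centered and independent of $(h,b_0,\dots,b_s)$, so this expectation is $C_s^l$. □

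**Lemma 9 (Stability)** *Let $R_t^2=T^{-1}\sum_{s<t}\sum_l\|D_s^l-\bar D_s^l\|^2$. If $R_t\le1$, then*
$$\|A_t^l-A_0^l\|\le c\rho,\qquad\|\Delta_t^l-\bar\Delta_t^l\|+\|f_t-\bar f_t\|\le cR_t+o(1),$$
*and, for $t<T$, $\|U_t^l-\bar U_t^l\|\le w_t(cR_t+o(1))$. This does not use how $D$ is computed from $U$.*

*Proof.* **Weights.** For $l\ge2$, with probability tending to one, $\|X_0^l\|_2\le3\sqrt n$ and $\|[\Omega_0^l,\dots,\Omega_{T-1}^l]\|_2\le2(\sqrt{n/r}+\sqrt T)$. Also
$$\frac{|\lambda_l|}{g_l\sqrt n}=\frac{|\eta_l|}{\gamma_{l-1}\sqrt n}\le\frac\rho T. \tag{11}$$
Together with $T\kappa_l\le c$, this gives, for arbitrary matrices $Y_s$,
$$\frac{|\lambda_l|}{g_l\sqrt n}\Big\|\sum_{s<t}\Omega_s^lY_s\Big\|\le c\Big(\frac1T\sum_{s<t}\|Y_s\|^2\Big)^{1/2}. \tag{12}$$
By Lemma 8(c) and $R_t\le1$, we have $T^{-1}\sum_{s<t}\|D_s^l\|^2\le c$. Hence $\|X_t^l\|_2\le cg_l\sqrt n$.

**Forward pass.** We have the identity
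$$H_t^l-H_0^l=-\lambda_l\sum_{s<t}D_s^l(Z_s^l)^\top+X_t^l(A_t^{l-1}-A_0^{l-1}). \tag{13}$$
By Cauchy–Schwarz, the first term has norm at most $c|\lambda_l|T\le c\sqrt n\,\rho\gamma_L/\gamma_l$. The second term vanishes for $l=1$. Since $g_l/\gamma_{l-1}=1/\gamma_l$, induction gives
$$n^{-1/2}\|H_t^l-H_0^l\|\le c\rho\gamma_L/\gamma_l\le c\rho\qquad(l\le L).$$
This proves the bound on $A_t^l$.

**Backward pass.** Call matrices $\Phi^l$ *admissible* if $|\Phi^l|\le c$ and $|\Phi^l-\phi'(H_0^l)|\le c|H_t^l-H_0^l|$ entrywise. Let $\Delta_\Phi^l$ solve (6) with weights $X_t$ and with $\Phi$ in place of $\phi'(H)$. Dropping the layer index on the right,
$$\begin{aligned}(X_t^l)^\top\Delta_\Phi^l-g_l\sqrt n\,\bar B_t^{l-1}={}&X_t^\top(\Delta_\Phi-\bar\Delta_t)+(X_0-\tilde X)^\top\bar\Delta_t\\&-\lambda\sum_{s<t}\Omega_s(D_s^\top\bar\Delta_t-C_s)-\lambda\sum_{s<t}(\Omega_s-\tilde\Omega_s)C_s.\end{aligned}$$
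After division by $g_l\sqrt n$, the four terms are bounded as follows:

- the first by $c\|\Delta_\Phi^l-\bar\Delta_t^l\|$, using the weight bound;
- the second by $o(1)$, using Lemma 8(b);
- the third by $cR_t+o(1)$, using (12) and Lemma 8(c);
- the fourth by $c\rho$, using (11) and Lemma 8(c).

Moreover, Cauchy–Schwarz, admissibility and Lemma 8(a) give, for $l\le L$,
$$\big\|(\Phi^l-\phi'(H_0^l))\circ\bar B_t^l\big\|^2\le(cn\rho^2)^{1/2}(c/n)^{1/2}=o(1).$$
Downward induction now yields $\|\Delta_\Phi^l-\bar\Delta_t^l\|\le cR_t+o(1)$ for every admissible $\Phi$. The choice $\Phi=\phi'(H_t)$ proves the bound on $\Delta_t^l$.

**Output.** Next let $\Phi^l$ consist of the divided differences of $\phi$ between $H_0^l$ and $H_t^l$. This choice is admissible, and $A_t^l-A_0^l=n^{-1/2}\Phi^l\circ(H_t^l-H_0^l)$. Unrolling (13) gives exactly
$$f_t-f_0=-\sum_l\eta_l\sum_{s<t}\mathrm{diag}\big(Z_s^l(D_s^l)^\top\Delta_\Phi^l\big).$$
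By Lemma 8(c) and the backward bound,
$$\|(D_s^l)^\top\Delta_\Phi^l-C_s^l\|\le c\|D_s^l-\bar D_s^l\|+w_s(cR_t+o(1)).$$
Subtract (8), and use $|\eta_l|\le c/T$ and Cauchy–Schwarz. This proves the bound on $f_t$.

Finally, $U_t^l=\Delta_t^l\,\mathrm{diag}(\chi_t)\big(Z_t^l+(A_t^{l-1}-A_0^{l-1})^\top\Omega_t^l\big)$. The last summand in parentheses has norm at most $c\rho w_t$, and $\nabla\ell_t$ is Lipschitz. The bound on $U_t^l$ follows. □

#### A.1.3 Proof of Proposition 7

By Lemmas 8(a) and 9, it suffices to show $R_T=o(1)$.

In the linear case $D=U$. Thus there is $\varepsilon_n\to0$ such that, while $R_t\le1$,
$$R_{t+1}^2+\varepsilon_n\le(1+cw_t^2/T)(R_t^2+\varepsilon_n).$$
Since $R_0=0$, induction gives $R_t^2\le\varepsilon_n\exp(cT^{-1}\sum_sw_s^2)=o(1)$. In particular, the condition $R_t\le1$ persists up to time $T$.

In the fixed case we use induction on $t$. If $R_t=o(1)$, then $U_s^l-\bar U_s^l=o(1)$ for $s\le t$. Continuity and linear growth imply that, for all $\varepsilon,\Lambda>0$,
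$$\|\psi_t(u)-\psi_t(\bar u)\|\le\varepsilon+c_{\varepsilon,\Lambda}\|u-\bar u\|+c(1+\|\bar u\|)\mathbf 1\{\|\bar u\|>\Lambda\}.$$
Take the root mean square over rows. By Lemma 8(a), the rows of $\sqrt{m_l}\,\bar U_s^l$ have bounded empirical fourth moments, so the last term contributes $O(1/\Lambda)$. Let $n\to\infty$, then $\varepsilon\to0$ and $\Lambda\to\infty$. This gives $D_t^l-\bar D_t^l=o(1)$, and so $R_{t+1}=o(1)$. □

### A.2 Proof of Theorem 2

Use the fixed case with $\lambda_l=\alpha$, so that $\rho=O(n^{-1/2})$. Given the initial hidden activations, $f_0$ and the $Z_t^l$ are independent Gaussians whose covariances converge to those in Section 3.2. The reference recursion is a continuous function of these variables, by dominated convergence and continuity of the matrix square root. It is therefore tight and converges in law to (2). Proposition 7 proves both claims. The same argument works for any fixed $\gamma>0$.

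A scaled orthogonal frame can be written as $\Omega O$, with $\Omega$ Gaussian and $O=(r\Omega^\top\Omega/n)^{-1/2}=I+o_P(1)$. This replaces $D_t$ by $m_l^{-1/2}\psi_t((\sqrt{m_l}\,U_sO_s)_{s\le t})O_t$. Lemma 9 still applies. Since $U_sO_s-U_s=o(1)$ and $O_t=I+o(1)$, so does the induction in A.1.3. □

### A.3 Proof of Theorem 3

**Existence.** The vector fields are polynomial, and all $S^l$ and $P^l$ remain positive semidefinite. The loss is therefore nonincreasing and $\chi$ is bounded. By downward induction, each $S^l$ and $P^l$ grows at most polynomially in $\tau$. So does $f$, and the solution is global.

**Scaling.** Projected gradient descent is the linear case with $\lambda_l=\alpha\gamma_l$. Take $T=\lfloor\tau_*/\eta\rfloor$.

In Regime A choose $g_l=1$. Then $\eta_l=\eta$, $\kappa_l=\eta\theta_n$, and $\rho\le\tau_*/(\gamma\sqrt n)$.

In Regime B put $\omega=\theta_n^{2^{-L}}\to\infty$ and $g_l^2=\omega^{2^{L+1-l}}$. Then $\gamma_l^2=\gamma^2\omega^{2^{L+1-l}-1}$, and
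$$\eta_1=\eta,\qquad\eta_l/\eta\to0\ \ (l\ge2),\qquad\kappa_l=\frac{\alpha^2\gamma^2}{r\omega}=\eta,\qquad g_l^{-2}\to0,\qquad\rho\le\frac{\tau_*}{\gamma\sqrt{n\omega}}. \tag{14}$$
Reversing the sign of $\lambda_l$ for $l\ge2$ preserves (14). In both regimes (7) holds.

**Averaging.** Put $S_t^l=\eta\sum_{s<t}(C_s^l)^\top C_s^l$ and $W_t^l=Z_t^l(Z_t^l)^\top$. The reference recursion becomes
$$\begin{aligned}\bar f_{t+1}&=\bar f_t-\sum_l\eta_l(W_t^l\circ P_t^l)\bar\chi_t,\qquad Q_t^{l-1}=g_l^{-2}P_t^l+(\kappa_l/\eta)S_t^l,\\S_{t+1}^l&=S_t^l+\eta P_t^l\,\mathrm{diag}(\bar\chi_t)\,W_t^l\,\mathrm{diag}(\bar\chi_t)\,P_t^l .\end{aligned}$$
Condition on the initialization, noting that $f_0=O_P(1)$. The $W_t^l$ are then independent over time, with mean $K^{l-1}+o(1)$ and variance bounded uniformly in $r$.

Stop the recursion when its distance from the differential equation first exceeds one. Before that time, each increment is $\eta$ times the limiting vector field, plus $o(\eta)$, plus a martingale difference of variance $O(\eta^2)$. By Doob's inequality, the martingale has maximum $O_P(\sqrt\eta)$. Gronwall's inequality bounds the distance by $o_P(1)$, so the stopping occurs with vanishing probability. The reference recursion is thus tight, and Proposition 7 completes the proof. □

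### A.4 Proofs of Corollary 4 and Proposition 5

**Corollary 4.** Here $\theta_n\to\infty$ and $\eta=(r/n)\theta_n^{2-2^{-L}}=1/T_n$. Also $f_0\to0$. By (14), $\rho\le\tau_*\omega^{-1/2}$, which is the stated rate.

For the last claim, restrict all matrices to the training set. The hypotheses make $\phi$ nonconstant and every $K^l_{ii}$ positive, so $J^l_{ii}>0$. Suppose $P^l_{ii}(\tau)>0$ for all $\tau>0$, as holds for $l=L+1$. Then $\dot S^l_{ii}=z^\top K^{l-1}z$ with $z=\mathrm{diag}(\chi)P^l_{\cdot i}$. Since $\chi_i(0)\ne0$, we have $z_i\neq0$ for small $\tau>0$. Thus $S^l_{ii}$ and $P^{l-1}_{ii}$ are positive for all $\tau>0$.

At $l=2$, Schur's theorem gives
$$K^0\circ P^1\succeq\lambda_{\min}(K^0\circ J^1)\,\min_iS^l_{ii}\;I .$$
The right side is positive for $\tau>0$ and nondecreasing, so the loss decays exponentially. □

**Proposition 5.** Stack $\Omega=[\Omega_0,\dots,\Omega_{T-1}]$ and $D=[D_0,\dots,D_{T-1}]$, so that $X_T-X_0=-D\Omega^\top$. With probability at least $1-2e^{-n/32}$, we have $\sigma_{\min}(\Omega)\ge\frac14\sqrt{n/r}$. On this event, $\|D\|_2\le4\sqrt{r/n}\,\|X_T-X_0\|_2$. The sum to be bounded is $-Dz$, where $z$ stacks the vectors $\Omega_t^\top a_t$. Since $\mathbb E\|z\|^2=T$, Markov's inequality finishes the proof. □

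### A.5 Proof of Theorem 6

We first show that (5), started at zero, thresholds the labels.

**Lemma 10 (Thresholding)** *Let $L'\ge1$, $m=2^{L'}$ and $\sigma\ge0$. Given a continuous $p_{L'+1}\ge0$, consider*
$$\dot e=-p_1e,\quad e(0)=1,\qquad\dot p_{l-1}=\sigma^2e^2p_l^2,\quad p_{l-1}(0)=0\quad(2\le l\le L'+1).$$
*Let $\bar p_l$ solve the same equations with $\sigma e$ replaced by $1$ and with $\bar p_{L'+1}=\pi\ge0$. Put $I(\tau)=\int_0^\tau\bar p_1$.*

*(a) If $p_{L'+1}\le\Lambda\pi$ on $[0,\tau]$, then $1-e(\tau)\le\Lambda^m\sigma^{2m-2}I(\tau)$.*

*(b) If $p_{L'+1}\ge\pi$ on $[0,\tau]$, then $e(\tau)\le\max\{\zeta,\exp(-(\sigma\zeta)^{2m-2}I(\tau))\}$.*

*Proof.* The function $e$ is nonincreasing with values in $(0,1]$. If $p_l\le a\bar p_l$, then $p_{l-1}\le\sigma^2a^2\bar p_{l-1}$. Hence $p_1\le\Lambda^m\sigma^{2m-2}\bar p_1$, and (a) follows from $1-e(\tau)\le\int_0^\tau p_1$. If $e(\tau)\ge\zeta$, the same induction gives $p_1\ge(\sigma\zeta)^{2m-2}\bar p_1$ on $[0,\tau]$. This proves (b). □

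#### A.5.1 Rank-One Regression

View $f$ and $y$ as $d\times d$ matrices. The entry of $K^l$ at $((j,o),(j',o'))$ is $\mathbf 1\{j=j'\}$, and $J^l$ is the all-ones matrix. Thus $P^l$ depends only on $(o,o')$. Writing it as a $d\times d$ matrix $p^l$, equation (5) becomes
$$\dot f=-p^1(f-y),\qquad\dot p^{l-1}=p^l(f-y)(f-y)^\top p^l,\qquad p^{L+1}=I .$$
Let $y=\sum_j\sigma_ju_jv_j^\top$ be a singular value decomposition. By uniqueness, $f=\sum_j\sigma_j(1-e_j)u_jv_j^\top$, where $e_j$ solves the system of Lemma 10 with $L'=L$, $\sigma=\sigma_j$ and $\pi=\Lambda=1$.

With probability at least $1-2e^{-d/2}$,
$$\|y-uv^\top\|_2\le\nu:=3\sqrt{d/N}\le\tfrac12\zeta^2d^{-1/(2(2m-1))}.$$
By Weyl's inequality, $\sigma_1\in[\frac78,\frac98]$ and $\sigma_j\le\nu$ for $j\ge2$. Choose $\tau_*$ with $I(\tau_*)=\zeta^{-1}(2/\zeta)^{2m-2}$. Lemma 10 gives $e_1(\tau_*)\le\zeta$ and
$$\sigma_j(1-e_j(\tau_*))\le(2\nu/\zeta)^{2m-1}\le\zeta/\sqrt d\qquad(j\ge2).$$
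The matrix $\sigma_1u_1v_1^\top-uv^\top$ has rank at most two and spectral norm at most $2\nu$. Therefore
$$\|f(\tau_*)-f^\star\|\le\tfrac98\zeta+\zeta+2\sqrt2\,\nu\le3\zeta .$$

#### A.5.2 Sparse Regression

Here $K^l=I$. Since $\phi'$ is odd, $J^l=c_\phi I$ with $c_\phi=\mathbb E\phi'^2>0$. Equation (5) gives $P^L=p_LI$, where $p_L(\tau)=c_\phi\int_0^\tau\|\chi\|^2$, and all lower $P^l$ are diagonal. Thus $f_i=y_i(1-e_i)$, where $e_i$ solves the system of Lemma 10 with $L'=L-1$ and $\sigma^2=c_\phi y_i^2$. Note that $m\ge2$.

Let $i_*$ be the support of $f^\star$. With probability at least $1-c/d$, we have $d/2\le\sum_{i\ne i_*}\xi_i^2\le2d$ and
$$\max_i|y_i-f_i^\star|\le\nu:=2\sqrt{(\log d)/q}\le\tfrac1{64}\zeta^2d^{-1/(2(2m-1))}.$$
Put $\pi(\tau)=c_\phi d\tau/(8q)$, and choose $\tau_*$ with $c_\phi^{m-1}I(\tau_*)=\zeta^{-1}(2/\zeta)^{2m-2}$.

Since $q\le d$, we have $\|\chi\|^2\le\|y\|^2\le4d/q$, and so $p_L\le32\pi$. For $i\ne i_*$, Lemma 10(a) gives
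$$1-e_i(\tau_*)\le\zeta^{-1}(64\nu/\zeta)^{2m-2}\le\tfrac12,\qquad|f_i(\tau_*)|\le(64\nu/\zeta)^{2m-1}\le\zeta/\sqrt d .$$
The first bound implies $\|\chi\|^2\ge d/(8q)$ on $[0,\tau_*]$, and so $p_L\ge\pi$ there. Since $|y_{i_*}|\ge\frac12$, Lemma 10(b) gives $e_{i_*}(\tau_*)\le\zeta$. Hence
$$\|f(\tau_*)-f^\star\|\le\zeta+\tfrac98\zeta+\nu\le3\zeta .$$

#### A.5.3 Proof of Part (a)

In both tasks $\tau_*$ is deterministic. For an integer $j$, take $\gamma=1/j$, $\alpha=r\sqrt j$ and $T=\lfloor\tau_*/\eta\rfloor$, with $\eta$ as in Regime B. Then $j^{-2}\le\eta\le r/j$.

We claim that for some $j$ and all large $n$,
$$\mathbb P\big(\|f_T-f(\tau_*)\|>\zeta/2\big)\le1/d .$$
Otherwise, choose increasing widths $n_j\ge j^4$ at which this fails. This sequence lies in Regime B, and $f_0\to0$. Theorem 3, applied conditionally on $y$, and dominated convergence give a contradiction. By rotation symmetry in the first task, and permutation and sign symmetry in the second, $j$ does not depend on the target. This proves (a) for projected gradient descent, with error at most $3.5\zeta$.

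FLAME with learning rate $\alpha\sqrt\epsilon$ corresponds to $\psi_t=u_t/\sqrt{1+\hat v_{t-1}/\epsilon}$ for $t\ge1$. As $\epsilon\to\infty$, these maps converge locally uniformly to $u_t$ and remain bounded by $\|u_t\|$. After one idle step, the limiting recursion for FLAME therefore converges to that of projected gradient descent, uniformly on compact sets of $(y,f_0,Z)$. Fix a large $\epsilon$ and apply A.2.

#### A.5.4 Proof of Part (b)

A uniformly random target has mean zero and covariance $I/M$, where $M=d^2$ in the first task and $M=d$ in the second. The noise in $y$ has covariance $(d^2/(NM))I$. Deviations of the responses from their averages are independent of $(f^\star,y)$. The least mean squared error of an affine estimator is therefore $d^2/(d^2+N)$.

The limit of uncompressed descent is the usual NTK limit, which also follows from Proposition 7. For fixed $n$, we have $\Omega\Omega^\top\to I$ as $r\to\infty$. Uncompressed descent is thus within $o_P(1)$ of projected descent for some ranks $r_n\to\infty$. For these ranks, $\kappa_l\to0$ and $W_t^l\to K^{l-1}$, so the limit is gradient descent with the initial kernel.

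In both tasks that kernel is a multiple of the identity. The limit is therefore $(1-a)f_0+ay$ for a deterministic scalar $a$, with $f_0\sim\mathcal N(0,\gamma^2I)$ independent of the data. Its error is $(a-1)f^\star+s\xi'$, where $\xi'$ is standard Gaussian and $s\sqrt M\ge|a|d/\sqrt N$.

With probability at least $1-c/d$, the component of $\xi'$ orthogonal to $f^\star$ has norm at least $\sqrt M/2$, and the parallel component has norm at most $\sqrt M/2$. Suppose that on this event the error is at most $1/4$. The orthogonal component gives $s\sqrt M\le1/2$. The parallel component then gives $a\ge1/2$. Together these imply $N\ge d^2$. □
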